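# A Short Proof of Double Robustness for Propensity Spline Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity spline prediction imputes a missing outcome from a penalized spline of the estimated response propensity plus a parametric term in the other covariates. We give a short proof of the double robustness theorem of Little and An (2003), in which both halves follow from one least squares inequality. We assume data missing at random, positive response probabilities, finite variance and an asymptotically negligible penalty. As in the original argument, the fitted quantities are assumed to converge. The propensity half is proved for any parametric term if the spline is nonparametric, and for correctly specified fixed-knot splines if the term is linear in the centered covariates. An example shows that the original statement can fail in the remaining case, of fixed knots and a nonlinear term.

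KEYWORDS: balancing score, double robustness, missing at random, penalized splines, regression imputation

## 1. Introduction

When an outcome is missing for part of a sample, its mean is often estimated by filling the gaps with regression predictions. This can leave a bias if the regression is wrong. Little and An (2003) guard against such bias by including a spline of the estimated response propensity in the regression. Their Theorem 1 states that the resulting estimate is consistent if either the regression is correct, or the propensity and the splines are correct. References below are to the working paper version of that article.

Let $X=(Y_1,\dots,Y_{p-1})$ be fully observed, and let $Y=Y_p$ have mean $\mu$ and finite variance. Put $M=1$ if $Y$ is missing and $M=0$ otherwise. The cases $(x_i,y_i,m_i)$, $i=1,\dots,n$, are independent and identically distributed. We assume throughout that the data are *missing at random* (MAR; Rubin, 1976), with a finite logit propensity:

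$$\Pr(M=0\mid X,Y)=\pi=\pi(X),\qquad 0<\pi<1 .$$

Thus for every integrable function $T$ of $(X,Y)$,

$$E[(1-M)T]=E[\pi T],\qquad E[MT]=E[(1-\pi)T]. \tag{1}$$

This note makes three points.

(A) The two halves of the theorem have the same proof. If the residual had a nonzero conditional mean, adding that mean to the predictions would improve the fit. One conditions on $X$ for the first half and on the propensity score for the second. Section 3 gives the argument.

(B) Besides the assumptions above and the specification conditions, the proof needs only that the fitted quantities converge and that the penalty is negligible at one competing spline. The limit of the fit need not be identified. Section 2 states these conditions, and Section 4 checks them in concrete cases.

(C) The requirement that the splines be correct needs care. It suffices if the spline is nonparametric, or if the parametric term is linear in the centered covariates. With fixed knots and a nonlinear term it does not suffice, so the theorem is false if read to include that case. Section 5 gives a counterexample.

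Section 6 concludes.

## 2. Prediction from a spline of the propensity

### 2.1. The estimator

A first stage produces estimated logit propensities $\hat z_i$, and vectors $\hat u_i$ of centered covariates with components $y_{ij}-\hat s_j(\hat z_i)$, $j=2,\dots,p-1$. Here $\hat s_j$ is a spline regression of $Y_j$ on the estimated score. The second stage fits a spline

$$s(z)=\sum_{j=0}^q\phi_jz^j+\sum_{k=1}^K\phi_{q+k}(z-\tau_k)_+^q \tag{2}$$

and a parametric term $g(z,u,\beta)$ to the respondents. That is, $(\hat s,\hat\beta)$ minimizes

$$n^{-1}\sum_{i=1}^n(1-m_i)\{y_i-s(\hat z_i)-g(\hat z_i,\hat u_i,\beta)\}^2+J_n(s), \tag{3}$$

where $J_n(s)=(\lambda/n)\sum_k\zeta(\phi_{q+k})$ is a nonnegative penalty. The knots and the smoothing parameter $\lambda$ may depend on $n$ and on the data. The predictions are $\hat y_i=\hat s(\hat z_i)+g(\hat z_i,\hat u_i,\hat\beta)$, and the estimate of $\mu$ is

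$$\hat\mu=n^{-1}\sum_{i=1}^n\{(1-m_i)y_i+m_i\hat y_i\}.$$

Little and An also require $g(z,0,\beta)=0$ and use a normal working model. Neither is needed here.

### 2.2. Large-sample conditions

Let $\hat a_1,\dots,\hat a_n$ be fitted values, and let $A$ be a square-integrable function of a case, with sample values $a_i$. Write $\hat a\to A$ if $n^{-1}\sum_i(\hat a_i-a_i)^2\to0$ in probability. This convergence is preserved by sums and by multiplication by $m_i$ or $1-m_i$. By the Cauchy–Schwarz inequality and the law of large numbers,

$$\hat a\to A\ \text{ and }\ \hat a'\to A'\quad\text{imply}\quad n^{-1}\sum_i\hat a_i\hat a_i'\to E(AA')\ \text{ in probability}. \tag{4}$$

Let $Z$ and $U$ be the large-sample limits of the estimated score and the centered covariates. They are functions of $X$, and need not come from correct models. Put $G_\beta=g(Z,U,\beta)$. The original proof replaces all estimates by their limiting values. We make that assumption explicit as follows:

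(R1) $g(\hat z,\hat u,\beta)\to G_\beta$ for each $\beta$.

(R2) $\hat y\to F=s^*(Z)+G_{\beta^*}$ for some function $s^*$ and some $\beta^*$.

Nothing is assumed about which $s^*$ and $\beta^*$ occur. These conditions do not by themselves imply consistency, as Section 5 shows.

We must also say when a spline models a function correctly. Call a function $S$ of $Z$ *representable* if there are splines $s_n$, admissible in (3), such that $s_n(\hat z)\to S$ and $J_n(s_n)\to0$ in probability. In the setting of Section 4, every spline (2) is representable when the knots are fixed. Every square-integrable function of $Z$ is representable when the knots become dense.

## 3. Double robustness from one inequality

### 3.1. The theorem

**Theorem 1.** Assume MAR, $0<\pi<1$, $EY^2<\infty$, (R1) and (R2). Then $\hat\mu\to\mu$ in probability if either

(a) $E(Y\mid X)=S+G_\beta$ for some $\beta$ and some representable $S$; or

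(b1) $\pi$ is a function of $Z$, as when $Z=\operatorname{logit}\pi$, and (b2′) $E(Y-G_{\beta^*}\mid Z)$ is representable.

**Proof of Theorem 1.** Since $\hat\mu=n^{-1}\sum_iy_i-n^{-1}\sum_im_i(y_i-\hat y_i)$, Eqs. (4) and (1) give

$$\hat\mu\to\mu-E[(1-\pi)(Y-F)]\quad\text{in probability}. \tag{5}$$

Let $W=X$ under (a) and $W=Z$ under (b1) and (b2′), and put $D=E(Y-F\mid W)$. In both cases $\pi$ is a function of $W$, so the bias term in (5) equals $E[(1-\pi)D]$. It is enough to show that $D=0$.

The function $F+D$ equals $E(Y\mid X)$ in the first case and $E(Y-G_{\beta^*}\mid Z)+G_{\beta^*}$ in the second. Either way it has the form $S+G_\beta$, with $S$ represented by some splines $s_n$. The value of (3) at $(\hat s,\hat\beta)$ is at most its value at $(s_n,\beta)$. Drop the term $J_n(\hat s)\ge0$ and let $n\to\infty$, using (4) and (1). This gives

$$E[\pi(Y-F)^2]\;\le\;E[\pi(Y-F-D)^2]\;=\;E[\pi(Y-F)^2]-E[\pi D^2], \tag{6}$$

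where the equality holds because $E[\pi D(Y-F)]=E[\pi D^2]$, by conditioning on $W$. Since $\pi>0$, it follows that $D=0$ almost surely. ∎

Conditions (a) and (b1) correspond to those of Little and An. They write (a) in terms of $(Z,Y_2,\dots,Y_{p-1})$, used as a recoding of $X$. If the recoding is not one-to-one, the proof applies with this vector as $W$, provided $\pi$ is a function of it, as it is for the true score.

Their condition (b2) asks that the splines correctly model the regressions of $Y_2,\dots,Y_p$ on $Z$. They justify it by the nonparametric nature of splines, but it can also be read as an assumption about a fixed spline model. The next result gives their theorem under these two readings.

**Corollary 1.** Theorem 1 remains true with (b2′) replaced by either of the following:

(i) The spline is nonparametric, meaning that every square-integrable function of $Z$ is representable. The form of $g$ is unrestricted.

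(ii) The regressions on $Z$ are correct, meaning that $E(U\mid Z)=0$ and $E(Y\mid Z)$ is representable, and $g(z,u,\beta)=c(z,\beta)^{\mathrm T}u$ for some function $c$.

**Proof of Corollary 1.** Condition (i) includes (b2′). Under (ii), $E(G_{\beta^*}\mid Z)=c(Z,\beta^*)^{\mathrm T}E(U\mid Z)=0$, so the function in (b2′) is $E(Y\mid Z)$. ∎

Both of Little and An's examples of $g$, the additive term and the term with score interactions, have the form in (ii).

### 3.2. Comparison with earlier arguments

Little and An refer to standard regression theory for (a). For the other half they take each fitted spline to converge to the true regression, and move a conditional expectation inside $g$. They then use the centering, the restriction $g(z,0,\beta)=0$ and the balancing theorem of Rosenbaum and Rubin (1983). The step through $g$ is marked as an approximation, and it is not exact for general $g$. None of these steps occurs in the proof of Theorem 1.

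Zhang and Little (2009) showed that centering can be dropped, so that feature of (i) is due to them. Our account of their argument relies on the summary in Tan, Flannagan and Elliott (2018), which allows a parametric term of any form and treats the two halves separately.

The shortest other route we know uses the normal equations. If the regressors span $1/\pi$, the weighted residuals sum to zero. The prediction estimator then equals an augmented inverse-probability weighted estimator and inherits its double robustness (Scharfstein, Rotnitzky and Robins, 1999; Bang and Robins, 2005; Robins et al., 2007, Section 3). Han and Ding (2026) give a recent treatment for unpenalized linear sieves, with propensities bounded away from zero.

For the present estimator, that route requires approximating $1/\pi=1+e^{-Z}$ by splines, a moment condition on the weights, and control of the penalty in the normal equations. It also needs a further argument for (ii), where neither $1/\pi$ nor $E(Y\mid X)$ need lie in the model. Inequality (6) covers (a), (i) and (ii) together. It involves no inverse weights, derivatives or matrix inverses, and it does not need $\pi$ to be bounded away from zero.

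The ingredients of the proof are familiar. Rosenbaum and Rubin (1983) identified $X$ and $\pi$ as the finest and coarsest balancing scores. The idea that nonparametric adjustment of a working regression for a balancing score yields double robustness appears in Lendle, Fireman and van der Laan (2015), which is the closest in spirit to our argument. Comparing a minimizer with a competitor is the "basic inequality" of least squares theory (van de Geer, 2000). What this note adds is the use of a single competitor, $F+D$, to settle both halves for the penalized estimator, and the example in Section 5.

## 4. When do the conditions hold?

This section is not needed for the proof of Theorem 1. It checks the large-sample conditions for linear splines, the kind used in Little and An's simulations. The term $g$ is linear in $\beta$, but may be nonlinear in the covariates.

**Proposition 1.** Let $q=1$, $\zeta(\phi)=\phi^2$ and $g(z,u,\beta)=\beta^{\mathrm T}b(z,u)$. Let $\lambda$ not depend on $K$, with $\lambda/n\to0$ in probability. Suppose that $\hat z\to Z$ and, componentwise, $b(\hat z,\hat u)\to b(Z,U)$. Take the knots to be the first $K$ terms of a fixed sequence, and suppose that for each $K$ used, the components of

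$$V_K=\{1,\ Z,\ (Z-\tau_1)_+,\dots,(Z-\tau_K)_+,\ b(Z,U)\}$$

are linearly independent random variables.

1. If $K$ is fixed, then (R1) and (R2) hold, and every spline (2) is representable. The limit $F=F_K$ is the least squares projection of $Y$ on $V_K$ with weight $\pi$.
2. Suppose the sequence of knots is dense in an interval containing the range of $Z$, and $\pi$ is bounded away from zero. Then (R1), (R2) and (i) hold if $K=K_n\to\infty$ sufficiently slowly.

**Proof of Proposition 1.** Condition (R1) is immediate. A fixed linear spline $s$ is Lipschitz, so $s(\hat z)\to s(Z)$; also $J_n(s)\to0$. This gives representability in part 1, and shows that each regressor converges. By (4) and (1), the two sides of the penalized normal equations converge to those of

$$E(\pi V_KV_K^{\mathrm T})\,\theta=E(\pi V_KY).$$

The matrix is nonsingular, so the fitted coefficients converge to $\theta$, and $\hat y\to F_K$.

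For part 2, linear interpolation at the knots approximates any continuous function of compact support uniformly on the interval. Hence the splines are dense in the space $L^2(Z)$ of square-integrable functions of $Z$. Given $S\in L^2(Z)$, choose splines $s^{(k)}$ on the first $k$ knots that converge to $S$ in $L^2$. Then $s_n=s^{(k_n)}$ represents $S$ if $k_n\le K_n$ tends to infinity slowly enough. This proves (i).

The weighted and unweighted $L^2$ norms are equivalent, since $\pi$ is bounded away from zero. The spans of the $V_K$ increase, and the closure of their union is $L^2(Z)+\operatorname{span}\,b(Z,U)$, because a closed subspace plus a finite-dimensional one is closed. So $F_K$ converges to the weighted projection $F$ of $Y$ on this space, and $F$ has the form in (R2).

Put $d_K=E(F_K-F)^2$, so that $d_K\to0$. By part 1 there are increasing $n_K$ such that, for $n\ge n_K$, the fit with $K$ knots has sample mean squared distance at most $d_K+1/K$ from $F$, with probability at least $1-1/K$. Any $K_n\to\infty$ with $n_{K_n}\le n$ therefore gives (R2). ∎

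## 5. Limitations of fixed knots with a nonlinear term

The linearity of $g$ in (ii) cannot simply be omitted. Fix any distinct knots in $(-1,1)$, and use linear splines with the penalty of Proposition 1.

Let $Y_1$ and $Y_2$ be independent and uniform on $(-1,1)$, and let $Z=Y_1=\operatorname{logit}\pi$. Let $t$ be the spline minimizing $E[\pi\{e^{-Z}-t(Z)\}^2]$, and put $v(z)=e^{-z}-t(z)$. Then

$$E[\pi v(Z)s(Z)]=0\ \text{ for every spline } s,\qquad \kappa=E[\pi v(Z)^2]>0, \tag{7}$$

the inequality holding because $e^{-z}$ is not piecewise linear. Define

$$Y=v(Z)\left(Y_2^2-\tfrac13\right),\qquad g(z,u,\beta)=\beta\,v(z)\,u^2 .$$

Estimate the propensity by linear logistic regression on $(Y_1,Y_2)$, which is a correct model.

Here $g(z,0,\beta)=0$ and $\mu=0$. Also $E(Y_2\mid Z)=E(Y\mid Z)=0$, so the zero spline gives both regressions exactly. Thus (b1) and (b2) of Little and An hold.

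**Proposition 2.** In this example (R1) and (R2) hold, and both fitted splines converge to the true regressions on $Z$. Nevertheless $\hat\mu\to4\kappa/27>0=\mu$ in probability.

**Proof of Proposition 2.** The logistic coefficients are consistent and the covariates are bounded, so $\hat z_i-z_i\to0$ in probability, uniformly in $i$. The normal equations for $\hat s_2$ converge as in Proposition 1, so its coefficients tend to zero. Hence $\hat u_i-y_{i2}\to0$ uniformly as well. Since $v$ is continuous, $v(\hat z)\hat u^2\to v(Z)Y_2^2$.

By (7) and independence, both $Y$ and the nonzero regressor $v(Z)Y_2^2$ are orthogonal to every spline under the weight $\pi$. Part 1 of Proposition 1 therefore applies, with $s^*=0$ and

$$\beta^*=\frac{E[\pi v(Z)Y_2^2\,Y]}{E[\pi v(Z)^2Y_2^4]}=\frac{1/5-1/9}{1/5}=\frac49 .$$

Eq. (5) uses only (R2). Since $E[(1-\pi)Y]=0$ and $1-\pi=\pi e^{-Z}$, it gives

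$$\hat\mu\to\frac49\cdot\frac13\,E[\pi e^{-Z}v(Z)]=\frac4{27}\,E[\pi\{t(Z)+v(Z)\}v(Z)]=\frac{4\kappa}{27},$$

by (7). ∎

The condition that fails is (b2′), since $E(Y-G_{\beta^*}\mid Z)=-4v(Z)/27$ is not a spline. The example is tailored to the knots, and $\kappa$ is small when they are closely spaced. It marks the limit of the theorem and does not suggest a large bias in practice.

## 6. Conclusions

Least squares removes any conditional mean of the residual that the model is able to express. If the conditioning variable determines the response propensity, this also removes the nonresponse bias. A correct regression supplies one such variable and a spline of the correct propensity supplies another, which accounts for both halves of double robustness.

The results concern consistency only, and give no rates or standard errors. As in the original theorem, convergence of the fit is a standing assumption. We have verified it for linear splines with fixed or slowly growing knot sets, $g$ linear in $\beta$, and $\lambda=o_p(n)$. For other designs, including particular data-driven rules for $\lambda$, the conditions of Section 2.2 must be checked separately.
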